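# Testing for a non-linear transformation between two functional slopes: root-$n$ approximation and the minimax detection rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two scalar-on-function regression models whose slopes satisfy $\beta_1=g\circ\beta_2$, and we test whether $g$ is affine. Guha Niyogi and Dhar proposed a supremum-type statistic for this problem. They stated Gaussian and bootstrap approximations with error $\{\log^7 m/(mh^5)\}^{1/8}$, where $m$ is a grid size and $h$ a bandwidth. We construct a supremum-type statistic for which both errors, and the error in the size of the test, are $O(n^{-1/2}\log^5 n)$, where $n$ is the sample size. If the statistic includes a Gaussian perturbation, this holds under their conditions on the covariates and slopes, with four moments of the errors. For sub-Gaussian covariates of Matérn type no perturbation is needed. For such covariates we also determine the minimax rate at which $\sup|g''|$ can be detected, and show that the test attains it without knowing the smoothness of $g$ or $\beta_2$.

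## 1. Introduction

### 1.1. Background, problem of interest and literature review

When a real response is explained by a curve, the standard tool is the scalar-on-function linear model, and the object of inference is its slope function (Reiss et al., 2017). Optimal estimators of the slope are given by Hall and Horowitz (2007) and Cardot and Johannes (2010). For the hypothesis that one slope vanishes, Hilgert, Mas and Verzelen (2013) give minimax adaptive tests, and Lin and Lin (2021) give a maximum-type test whose bootstrap error is nearly $n^{-1/2}$. With two samples, Horváth, Kokoszka and Reimherr (2009) test equality of the slopes, while Kutta, Dierickx and Dette (2021) and Dette and Tang (2022) test whether their distance exceeds a threshold.

Motivated by diffusion tensor imaging, Guha Niyogi and Dhar (2024), cited below as GD, ask whether the function $g$ in $\beta_1=g\circ\beta_2$ is affine. They evaluate estimates of the two slopes at $m$ points and regress one set of values on the other by a local cubic fit with bandwidth $h$. Their statistic is $T_n^{\rm GD}=\sup|\widehat g''|$. With $T=\sup|g''|$, their main theorem (Theorem 4.5; Theorem 4.3 in the first arXiv version) states that

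$$
\sup_t\Big|\mathbb P\{\sqrt{mh^5}\,(T_n^{\rm GD}-T)\le t\}-\mathbb P\{\sup_f|B_m(f)|\le t\}\Big|
=O\Big(\Big(\frac{\log^7m}{mh^5}\Big)^{1/8}\Big) \tag{1}
$$

for a Gaussian process $B_m$. They state the same bound for a bootstrap and deduce consistency, but give no detection rate. We know of no later work on this testing problem.

The proof of (1) uses the coupling of Chernozhukov, Chetverikov and Kato (2014). For independent observations, sharper tools are now available (Chernozhukov, Chetverikov and Koike, 2023; Cattaneo and Yu, 2024). They cannot simply be substituted into that proof, because the $m$ pairs of estimated values are not independent.

### 1.2. Contributions

Our first contribution is a Gaussian approximation with error $O(n^{-1/2}\log^5n)$, valid under the null hypothesis and under alternatives (Theorem 4.3). The bound involves no grid size and no bandwidth. By comparison, the right side of (1) cannot be of smaller order than $n^{-1/8}$ if (1) holds locally uniformly; see Section 4.2. Our statistic differs from that of GD, although a corrected version of their local cubic statistic is a special case.

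The second contribution is a bootstrap with the same accuracy, both in distribution and in the size of the test (Theorem 4.4). Only four moments of the errors are required.

The third contribution is the detection rate (Theorem 4.6). Suppose that $g$ has Hölder smoothness $2+\delta$, that $\beta_2$ has Hölder exponent $\kappa\in(0,1]$, and that the covariates are of Matérn type with eigenvalues of order $j^{-\gamma}$. Then the smallest detectable value of $T$ is of order

$$
\rho_n=\Big(\frac{\log n}{n}\Big)^{\delta/q},\qquad q=2\delta+4+\frac{1+\gamma}{\kappa}. \tag{2}
$$

Our test attains this rate for every $\delta>0$ and every $\kappa$. No test does better, even if $\beta_2$ is known.

### 1.3. Challenges

The first challenge is dependence. The proof of (1) treats the grid values as an independent sample, although they are read off the same two curves. It also passes from an $L_2$ bound to a uniform bound (Lemma A.1 of GD), which fails for the functions $(1-nt)_+$. We therefore use no result of GD. We condition on the covariates and work with the regression errors, which are independent.

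The second challenge is bias. The null hypothesis leaves $\beta_2$ free, and the two covariance operators differ, so the biases of the two slope estimates do not cancel. We use very little regularization and choose a normalization that bounds the bias, the variance and the largest weight at once. Controlling these quantities given the design is an idea from Javanmard and Montanari (2014); see also Hirshberg and Wager (2021).

The third challenge is the unknown coefficient of the affine map. We remove it with a polynomial of tetrad type, and split the samples so that the covariance matrix stays non-singular. For general designs we add Gaussian noise. Randomization has been used for polynomial constraints by Sturma, Drton and Leung (2022), and to speed up convergence by Puchkin and Ulyanov (2021). Chernozhukov, Chetverikov and Koike (2023) note the benefit of a Gaussian component. Maxima over many scales follow Dümbgen and Spokoiny (2001) and Proksch, Werner and Munk (2018).

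### 1.4. Organization of the article

Section 2 states the problem, Section 3 constructs the test, and Section 4 contains the results. Section 5 discusses their limits. All proofs are in the Appendix.

### 1.5. Notation

The inner product and norm of $L_2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. We write $\preceq$ for the order of quadratic forms, $\mathcal R$ for the class of rectangles, and $\ell=\log n$.

Put $[f]_\kappa=\sup_{t\ne t'}|f(t)-f(t')|/|t-t'|^\kappa$. We write $g\in\mathcal S(s,L)$ if $[g^{(d)}]_{s-d}\le L$, where $d=\lceil s\rceil-1$.

A constant $C_0\ge2$ is fixed throughout. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $C_0$ and, where these appear, on $\gamma,\kappa,\delta$ and the wavelet basis.

## 2. Formulation of the problem

### 2.1. Description of the model

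For $s=1,2$ we observe $n_s$ independent copies of $(Y_s,X_s)$, where

$$
Y_s=\alpha_s+\langle\beta_s,X_s-\mathbb EX_s\rangle+\epsilon_s .
$$

The two samples are independent. The error $\epsilon_s$ is independent of $X_s$ and has mean zero and variance $\sigma_s^2$. The covariance operator of $X_s$ is $\Gamma_s$. All these parameters are unknown. We put $n=\min(n_1,n_2)$, assume $\max(n_1,n_2)\le C_0n$, and denote the collection of all covariates by $\mathcal X$.

### 2.2. Statement of the problem

The null hypothesis is

$$
H_0:\quad \beta_1=a\beta_2+b\ \text{ for some }a,b\in\mathbb R .
$$

Under the alternative, $\beta_1=g\circ\beta_2$, where $g$ is not affine on the range $[v_1,v_2]$ of $\beta_2$. As in GD, the departure from $H_0$ is measured by $T=\sup_{[v_1,v_2]}|g''|$. Theorems 4.3 and 4.4 apply also when $\beta_1$ is not a function of $\beta_2$.

## 3. Development of methodology

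### 3.1. Estimation of $\beta$

Halve the first sample into blocks 1 and 3, and the second into blocks 2 and 4. Block $r$ has size $k_r\asymp n$, responses $\mathbf Y_r$, errors $\boldsymbol\epsilon_r$, and covariates $X_{r,i}$ with mean $\bar X_r$. We set $\beta_3=\beta_1$ and $\beta_4=\beta_2$, and likewise for $\sigma_r$ and $\Gamma_r$.

Define $\mathbb X_r:L_2\to\mathbb R^{k_r}$ by $(\mathbb X_rf)_i=\langle X_{r,i}-\bar X_r,f\rangle$, and put

$$
A_r=I+\mathbb X_r^*\mathbb X_r,\qquad \widehat\beta_r=A_r^{-1}\mathbb X_r^*\mathbf Y_r .
$$

Since $\mathbb X_r^*$ annihilates constant vectors,

$$
\widehat\beta_r-\beta_r=A_r^{-1}\mathbb X_r^*\boldsymbol\epsilon_r-A_r^{-1}\beta_r. \tag{3}
$$

Let $\Pi_r$ be the $k_r\times k_r$ centring matrix and $R_r=\Pi_r-\mathbb X_rA_r^{-1}\mathbb X_r^*$. The variances are estimated from blocks 3 and 4:

$$
\widehat\sigma_s^2=\widehat\sigma_{s+2}^2=|R_{s+2}\mathbf Y_{s+2}|^2/\operatorname{tr}(R_{s+2}^2),\qquad s=1,2 .
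$$

### 3.2. Formulation of the test statistic

Take test functions $\psi_1,\dots,\psi_p$ with $\int\psi_j=0$ and $\|\psi_j\|=1$, where $3\le p\le n^{C_0}$. They may be random if they are independent of the data. Define

$$
\nu_j=\max_{r\le4}\ \max\Big\{\sqrt n\,\|A_r^{-1/2}\psi_j\|,\ \frac n\ell\,|\mathbb X_rA_r^{-1}\psi_j|_\infty\Big\}. \tag{4}
$$

Fix a perturbation level $\tau\in[0,1]$. If $\tau>0$, let $\mathcal J=\{1,\dots,p\}$. If $\tau=0$, let $\mathcal J=\{j\le p:\nu_j\le\sqrt n/\ell\}$. A maximum over the empty set is zero. For $j\in\mathcal J$ put

$$
\widehat\theta_{rj}=\frac{\langle\widehat\beta_r,\psi_j\rangle}{\nu_j},\qquad
\theta_{rj}=\frac{\langle\beta_r,\psi_j\rangle}{\nu_j},\qquad
u_{rj}=\frac{\sqrt n}{\nu_j}\,\mathbb X_rA_r^{-1}\psi_j .
$$

For $x,y\in\mathbb R^{\mathcal J}$ let $[x,y]=\sum_{j\in\mathcal J}x_jy_j/\{j(j+1)\}$, and define the cubic map

$$
\Phi(x_1,x_2,x_3,x_4)=[x_4,x_4]\,x_1-[x_3,x_4]\,x_2 .
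$$

Let $\zeta$ be a standard normal vector independent of the data. The test statistic is

$$
T_n=|\widehat D|_\infty,\qquad \widehat D=\Phi(\widehat\theta)+\tau n^{-1/2}\zeta .
$$

Its target is $T_n^\circ=|D|_\infty$, where $D=\Phi(\theta)$. Under $H_0$ we have $\theta_1=a\theta_2$, so $D=0$. In general, if $Q=[\theta_2,\theta_2]$ is positive, then

$$
D_j=Q\,\langle\beta_1-a_*\beta_2,\psi_j\rangle/\nu_j,\qquad a_*=[\theta_1,\theta_2]/Q. \tag{5}
$$

### 3.3. Selection of the test functions

Our main choice is the orthonormal wavelet basis of Cohen, Daubechies and Vial (1993). Its coarsest space contains the constants, so we may take $\psi_0=1$ as the first basis function. We number the others $\psi_1,\psi_2,\dots$ from coarse to fine.

A second choice connects the construction to GD. Divide $[0,1]$ into cells $I_1,\dots,I_m$. Let $s_i(v)$ be the local cubic weights for the second derivative at $v$, computed from an independent pilot estimate of $\beta_2$. These weights sum to zero, so $\psi_v=\sum_i s_i(v)\mathbf 1_{I_i}/|I_i|$ is a test function after rescaling. Moreover, $\langle\widehat\beta_1,\psi_v\rangle$ is the local cubic estimate $\widehat g''(v)$ based on the cell averages of $\widehat\beta_1$. The corresponding coordinate of $\Phi(\widehat\theta)$ is a multiple of

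$$
\widehat g''(v)-\widehat a\,\langle\widehat\beta_2,\psi_v\rangle,\qquad \widehat a=[\widehat\theta_3,\widehat\theta_4]/[\widehat\theta_4,\widehat\theta_4].
$$

The second term corrects for the error in the pilot. For $\tau>0$, Theorems 4.3 and 4.4 cover this statistic for every grid and bandwidth at which the weights exist.

### 3.4. Implementation of the test (bootstrap)

Write $\dot\Phi_x$ for the derivative of $\Phi$ at $x$.

1. Compute $T_n$, the variance estimates, and $\widetilde\theta=(\widehat\theta_3,\widehat\theta_4,\widehat\theta_3,\widehat\theta_4)$.
2. Draw independent standard normal vectors $e_r\in\mathbb R^{k_r}$ and $\zeta'\in\mathbb R^{\mathcal J}$, and put $G_{rj}=u_{rj}^{\mathsf T}e_r$.
3. Form $B^*=\dot\Phi_{\widetilde\theta}(\widehat\sigma_1G_1,\dots,\widehat\sigma_4G_4)+\tau\zeta'$.
4. Let $\widehat c_\alpha$ be the $(1-\alpha)$-quantile of $|B^*|_\infty$ given the data. Reject $H_0$ if $\sqrt n\,T_n>\widehat c_\alpha$.

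The population version of $B^*$ is

$$
B=\dot\Phi_\theta(\sigma_1G_1,\dots,\sigma_4G_4)+\tau\zeta',
$$

which is a centred Gaussian vector given $\mathcal X$.

## 4. Main results

Conditions (C1), (S1) and (E1) below are assumed throughout. The others are used only where they are named.

*Conditions on the covariates.*

**(C1)** $\mathbb E\|X_s-\mathbb EX_s\|^4\le C_0$.

**(C2)** $\mathbb E\exp\langle X_s-\mathbb EX_s,f\rangle\le\exp\{C_0\langle\Gamma_sf,f\rangle\}$ for all $f\in L_2$.

**(C3)** For some $\gamma>1$ and all non-zero $f\in L_2$,

$$
C_0^{-1}\le\frac{\langle\Gamma_sf,f\rangle}{\int_{\mathbb R}|\mathscr Ff(\omega)|^2(1+\omega^2)^{-\gamma/2}\,d\omega}\le C_0 ,
$$

where $\mathscr Ff$ is the Fourier transform of $f$ extended by zero.

*Remark.* Gaussian Matérn processes satisfy all three conditions; the Ornstein–Uhlenbeck process has $\gamma=2$. Stationarity, gaps between eigenvalues and common eigenfunctions are not required.

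*Conditions on the slopes.*

**(S1)** $\|\beta_s\|\le C_0$.

**(S2)** $\beta_s=\mathbb E\{Z_s(X_s-\mathbb EX_s)\}$ for some function $Z_s$ of $X_s$ with $\mathbb EZ_s=0$ and $\mathbb EZ_s^4\le C_0$.

**(S3)** $\operatorname{Var}\langle X_2,\beta_2-b\rangle\ge C_0^{-1}$ for every $b\in\mathbb R$.

*Remark.* The conditions of GD imply (C1), (S1) and (S2) for a suitable $C_0$. The first two are immediate. For (S2), let $\lambda_j$, $\xi_j$ and $b_j$ be the eigenvalues, scores and slope coefficients of one group. GD assume $\mathbb E\xi_j^4\le C\lambda_j^2$ and $|b_j|\le Cj^{-\gamma_2}$ with $\gamma_2>1+\gamma_1/2$, and their gap condition gives $\lambda_j\ge cj^{-\gamma_1}$. Then $Z=\sum_jb_j\xi_j/\lambda_j$ represents the slope, and

$$
(\mathbb EZ^4)^{1/4}\le C\sum_jj^{-\gamma_2+\gamma_1/2}<\infty .
$$

Condition (S3) keeps $\beta_2$ away from the constants, for which the testing problem is empty.

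*Conditions on the test functions and the errors.*

**(K1)** The $\psi_j$ are the wavelets of Section 3.3, with regularity greater than $\max(1,\gamma/2)$, and $p=n$.

**(E1)** $\sigma_s^2\ge C_0^{-1}$ and $\mathbb E\epsilon_s^4\le C_0$.

### 4.1. Properties of the estimated coefficients

The bias is governed by $\widehat b=\sum_r\|A_r^{-1/2}\beta_r\|$. Put $b_n=\mathbb E\widehat b$.

**Lemma 4.1.** (i) *Under (S2), $b_n\le Cn^{-1/2}$.*

(ii) *Under (C2), (C3) and (K1), if $[\beta_s]_\kappa\le C$ for $s=1,2$, then $b_n\le Cn^{-\kappa/(\gamma+2\kappa)}$.*

Under (K1), let $\Lambda$ be the operator with $\Lambda\psi_j=\Lambda_j\psi_j$ for $j\ge0$, where $\Lambda_j=1+n(j+1)^{-\gamma}$.

**Lemma 4.2.** *Under (C2), (C3) and (K1), the following hold with probability at least $1-C/n$.*

(i) *$c\Lambda\preceq A_r\preceq C\Lambda$ for each $r$.*

(ii) *$\nu_j^2\asymp n/\Lambda_j\asymp\min(n,j^\gamma)$ for $1\le j\le n$.*

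(iii) *If $\tau=0$, the Gram matrix of $(u_{1j})_{j\in\mathcal J}$ has smallest eigenvalue at least $c$.*

### 4.2. Asymptotic distribution of $T_n$

We consider two cases.

- **Case (a).** The level $\tau$ lies in $(0,1]$ and the test functions are arbitrary. Put $\varsigma=\tau$.
- **Case (b).** The level is $\tau=0$, and (C2), (C3), (S3) and (K1) hold. Put $\varsigma=1$.

In both cases let

$$
\Delta_n=\frac{\log^5n}{\varsigma^4\sqrt n}+\frac{b_n\sqrt{\log n}}{\varsigma}.
$$

**Theorem 4.3.** *In Case (a) or (b), whether or not $H_0$ holds,*

$$
\mathbb E\sup_{H\in\mathcal R}\Big|\mathbb P\{\sqrt n(\widehat D-D)\in H\mid\mathcal X\}-\mathbb P\{B\in H\mid\mathcal X\}\Big|\le C\Delta_n .
$$

*Consequently,*

$$
\sup_t\Big|\mathbb P\{\sqrt n(T_n-T_n^\circ)\le t\}-\mathbb P\{|\sqrt nD+B|_\infty-\sqrt n\,T_n^\circ\le t\}\Big|\le C\Delta_n .
$$

*Under (S2), $\Delta_n\le C\varsigma^{-4}n^{-1/2}\log^5n$. In particular, under (S2) and $H_0$,*

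$$
\sup_t\Big|\mathbb P\{\sqrt n\,T_n\le t\}-\mathbb P\{|B|_\infty\le t\}\Big|\le\frac{C\log^5n}{\varsigma^4\sqrt n}.
$$

*Remark.* The perturbation may tend to zero. With $\tau=1/\log n$, the bound under (S2) is $Cn^{-1/2}\log^9n$.

*Remark.* To compare the theorem with (1), take Gaussian errors and $g_\vartheta(v)=v+\vartheta g_0(v)$, where $g_0$ is smooth and not affine. The models with $\vartheta=0$ and $\vartheta=n^{-1/2}$ have bounded Kullback–Leibler divergence. Hence no estimator of $T$ has error $o_{\mathbb P}(n^{-1/2})$ under both. Suppose that (1) holds under both with an error tending to zero, and that $\sup|B_m|=O_{\mathbb P}(\sqrt{\log m})$ as in GD. Then necessarily $mh^5/\log m=O(n)$, so the right side of (1) is at least of order $n^{-1/8}$. Refining the grid cannot remove this limit.

### 4.3. Asymptotic validity of the bootstrap method

**Theorem 4.4.** *In Case (a) or (b), whether or not $H_0$ holds,*

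$$
\mathbb E\sup_{H\in\mathcal R}\Big|\mathbb P\{B^*\in H\mid\text{data}\}-\mathbb P\{\sqrt n(\widehat D-D)\in H\mid\mathcal X\}\Big|\le C\Delta_n
$$

*and*

$$
\sup_{0<\alpha<1}\Big|\mathbb P\{\sqrt n\,|\widehat D-D|_\infty>\widehat c_\alpha\}-\alpha\Big|\le C\Delta_n .
$$

*Under $H_0$, the rejection probability therefore differs from $\alpha$ by at most $C\Delta_n$.*

### 4.4. Power and minimax optimality

Arbitrary test functions need not give any power. Consistency can always be secured by the power enhancement device of Fan, Liao and Yao (2015). For $s=1,2$ put $\check\beta_s=(\mathbb X_s^*\mathbb X_s+n^{3/4}I)^{-1}\mathbb X_s^*\mathbf Y_s$, and define

$$
\operatorname{dist}(f_1,f_2)=\min\{\|a_1f_1+a_2f_2-b\|:\ a_1^2+a_2^2=1,\ b\in\mathbb R\}.
$$

**Proposition 4.5.** *Assume (S2) and Case (a) or (b). Enlarge the test by rejecting also when $\operatorname{dist}(\check\beta_1,\check\beta_2)>1/\ell$. Under $H_0$ its rejection probability still differs from $\alpha$ by at most $C\Delta_n$. Its power tends to one at every fixed pair for which $1,\beta_1,\beta_2$ are linearly independent.*

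We now turn to the detection rate. For $\kappa\in(0,1]$ and $\delta>0$, let $\mathcal F$ be the set of pairs $(g\circ\beta_2,\beta_2)$ that satisfy (S1) and

$$
[\beta_2]_\kappa\le C_0,\qquad v_2-v_1\ge C_0^{-1},\qquad g\in\mathcal S(2+\delta,C_0)\ \text{on }[v_1,v_2].
$$

Let $\mathcal F_0$ be the subset on which $T=0$, and $\mathcal F_1(\rho)$ the subset on which $T\ge\rho$. The slope $\beta_2$ need not be monotone or differentiable, and (S2) is not assumed.

**Theorem 4.6.** *Assume (C2) and (C3), fix $\alpha\in(0,1)$, and let $\rho_n$ be as in (2). There are constants $M,M'>0$ with the following properties.*

(i) *Under (K1), with $\tau=0$ or $1/\ell\le\tau\le1$, the test of Section 3.4 satisfies*

$$
\sup_{\mathcal F_0}|\mathbb P(\text{reject})-\alpha|\to0,\qquad \inf_{\mathcal F_1(M\rho_n)}\mathbb P(\text{reject})\to1 .
$$

(ii) *If the errors are Gaussian, every sequence of tests with $\limsup_n\sup_{\mathcal F_0}\mathbb P(\text{reject})\le\alpha$ satisfies*

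$$
\limsup_n\inf_{\mathcal F_1(M'\rho_n)}\mathbb P(\text{reject})\le\alpha .
$$

*This remains true for tests that are given $\beta_2$, the error variances and the laws of the covariates.*

*Remark.* The test uses neither $\kappa$ nor $\delta$, and it needs only an upper bound for $\gamma$. For $\kappa=1$ the lower bound is proved at $\beta_2(t)=t$, so further smoothness of $\beta_2$ does not improve the rate. For example, Ornstein–Uhlenbeck covariates with $\kappa=1$ and $\delta=2$ give $\rho_n=(\log n/n)^{2/11}$.

## 5. Discussion

The test has a size error of order $n^{-1/2}$ up to logarithms under (S2), and it detects curvature at the minimax rate under (C2) and (C3). The results have several limits.

We do not prove (1) for the statistic $T_n^{\rm GD}$. Under alternatives our statistic is centred at $T_n^\circ$, so it gives no confidence interval for $T$ itself. We need four error moments where GD assume two; a finite variance alone gives no rate even in the scalar central limit theorem. We do not claim that the power of the logarithm in $\Delta_n$ is sharp. Finally, the curves are assumed to be fully observed, and we report no numerical study.

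## Appendix A. Technical details

The procedure is unchanged when a fixed curve is added to the covariates of a sample, so we assume $\mathbb EX_s=0$. We also assume that $n$ exceeds a constant, since the stated bounds are otherwise trivial. The block index is dropped when only one block is involved. We often use $A\succeq I$ and $\|\mathbb XA^{-1/2}\|_{\rm op}\le1$.

### A.1. Known results

**(F1)** Let $W=\sum_{i=1}^NW_i$ be a sum of independent centred vectors in $\mathbb R^p$, with $N,p\ge3$. Suppose that its covariance matrix has unit diagonal and smallest eigenvalue $\lambda>0$, and that $\mathbb E|W_i|_\infty^4\le K^4/N^2$ for all $i$. If $W'$ is centred Gaussian with the same covariance, then

$$
\sup_{H\in\mathcal R}|\mathbb P(W\in H)-\mathbb P(W'\in H)|\le \frac{CK^2\log^3(pN)}{\lambda\sqrt N}.
$$

This is Theorem 2.2 of Chernozhukov, Chetverikov and Koike (2023), in the numbering of the arXiv version. In their notation, use $\mathcal M^4\le NK^4$ and $M(\psi)\le K^4$, and let $\psi\downarrow0$.

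**(F2)** Let $W'$ be a Gaussian vector in $\mathbb R^p$, $p\ge3$, whose variances are at least $s^2$. Moving all faces of a rectangle outward by $\eta$ increases its probability under $W'$ by at most $C\eta\sqrt{\log p}/s$. This is Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).

**(F3)** Let $W$ be a centred random element satisfying (C2), with covariance operator $\Sigma$, and let $t\ge1$. Then $\|W\|^2\le Ct\operatorname{tr}\Sigma$ with probability at least $1-2e^{-t}$, by the triangle inequality for the sub-exponential norm. If $\|\Sigma\|_{\rm op}\le1$ and $W_1,\dots,W_k$ are independent copies of $W$, then with probability at least $1-e^{-t}$,

$$
\Big\|\frac1k\sum_iW_i\otimes W_i-\Sigma\Big\|_{\rm op}\le C(\sqrt x+x),\qquad x=\frac{\operatorname{tr}\Sigma+t}{k}
$$

(Koltchinskii and Lounici, 2017, Theorem 9).

**(F4)** Under (K1), write $f_j=\langle f,\psi_j\rangle$ and $P_Jf=\sum_{j<2^J}f_j\psi_j$. For every $J$ at least the coarsest level, and for $0<\kappa\le1$,

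$$
\Big\|\sum_{j<2^J}|\psi_j|\Big\|_\infty\le C2^{J/2},\qquad \|f-P_Jf\|_\infty\le C2^{-J\kappa}[f]_\kappa .
$$

Moreover, $\sum_j(j+1)^\gamma f_j^2$ is equivalent to the squared norm of the Sobolev space $H^{\gamma/2}[0,1]$ (Cohen, Daubechies and Vial, 1993; Giné and Nickl, 2016, Section 4.3.5).

We note two consequences. The integral in (C3) is equivalent to the squared dual norm of $H^{\gamma/2}[0,1]$, so

$$
\langle\Gamma_sf,f\rangle\asymp\sum_{j\ge0}(j+1)^{-\gamma}f_j^2. \tag{6}
$$

If $\int f=0$, then $f_0=0$, and (F4) gives

$$
\|f\|_\infty\le C2^{J(1+\gamma)/2}\max_{1\le j<2^J}j^{-\gamma/2}|f_j|+C2^{-J\kappa}[f]_\kappa. \tag{7}
$$

### A.2. Proofs of the lemmas

**Proof of Lemma 4.2.** (i) Put $\Omega=\Gamma+I/k$ and $W_i=\Omega^{-1/2}X_i$. The covariance operator $\Sigma=\Gamma\Omega^{-1}$ of $W_i$ has norm at most one. By (6), the eigenvalues of $\Gamma$ are at most $Cj^{-\gamma}$, so $\operatorname{tr}\Sigma\le Cn^{1/\gamma}$. Now

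$$
k^{-1}\Omega^{-1/2}A\,\Omega^{-1/2}=I+\Big(\frac1k\sum_iW_i\otimes W_i-\Sigma\Big)-\bar W\otimes\bar W .
$$

The mean $\bar W$ satisfies (C2) with covariance $\Sigma/k$. Since $\gamma>1$, (F3) with $t=\ell$ shows that each of the last two terms has norm at most $1/4$, with probability at least $1-C/n$. On that event,

$$
\tfrac12(k\Gamma+I)\preceq A\preceq I+\sum_iX_i\otimes X_i\preceq2(k\Gamma+I). \tag{8}
$$

Together with (6), this proves (i).

(ii) Inversion reverses the operator order, so (i) gives $\|A^{-1/2}\psi_j\|^2\asymp1/\Lambda_j$. It remains to bound the second term in (4).

Let $A_{(i)}$ and $\bar X_{(i)}$ be computed without observation $i$, and put

$$
V_i=X_i-\bar X_{(i)},\qquad \varrho_i=\frac{k-1}k\langle V_i,A_{(i)}^{-1}V_i\rangle,\qquad f_{ij}=A_{(i)}^{-1}\psi_j .
$$

Then $X_i-\bar X=\frac{k-1}kV_i$ and

$$
A=A_{(i)}+\tfrac{k-1}kV_i\otimes V_i\preceq(1+\varrho_i)A_{(i)} .
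$$

The Sherman–Morrison formula gives

$$
|(\mathbb XA^{-1}\psi_j)_i|\le|\langle V_i,f_{ij}\rangle|/(1+\varrho_i).
$$

Using the operator inequality and then its inverse, we also have

$$
\|A^{1/2}f_{ij}\|^2\le(1+\varrho_i)\langle\psi_j,A_{(i)}^{-1}\psi_j\rangle\le(1+\varrho_i)^2\|A^{-1/2}\psi_j\|^2 .
$$

The function $f_{ij}$ is independent of $X_i$. By (C2), (F3) and a union bound, with probability at least $1-C/n$,

$$
|\langle X_i,f_{ij}\rangle|\le C\sqrt\ell\,\|\Gamma^{1/2}f_{ij}\|,\qquad \|\bar X_{(i)}\|\le C\sqrt{\ell/n}\qquad\text{for all }i,j .
$$

By (8), these bounds imply $|\langle V_i,f_{ij}\rangle|\le C\sqrt{\ell/n}\,\|A^{1/2}f_{ij}\|$. The factor $1+\varrho_i$ cancels, and we obtain

$$
|\mathbb XA^{-1}\psi_j|_\infty\le C\sqrt{\ell/n}\,\|A^{-1/2}\psi_j\| .
$$

Thus the second term in (4) is at most $C\ell^{-1/2}$ times the first.

(iii) We work in block 1. For $x\in\mathbb R^{\mathcal J}$ put

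$$
\psi=\sqrt n\sum_jx_j\psi_j/\nu_j,\qquad f=n^{-1/2}\sum_jx_j\nu_j\psi_j .
$$

By (i) and (ii), $|\mathbb Xf|\le\|A^{1/2}f\|\le C|x|$ and $\|A^{-1}\psi\|\le\|A^{-1/2}\psi\|\le C|x|$. The definition of $\mathcal J$ gives $\|f\|\le|x|/\ell$. Since $\mathbb XA^{-1}\psi=\sum_jx_ju_{1j}$,

$$
|x|^2=\langle\psi,f\rangle=(\mathbb XA^{-1}\psi)^{\mathsf T}\mathbb Xf+\langle A^{-1}\psi,f\rangle
\le C|x|\,\Big|\sum_jx_ju_{1j}\Big|+C|x|^2/\ell .
$$

For large $n$ the last term is at most $|x|^2/2$, which proves (iii). ∎

**Proof of Lemma 4.1.** (i) Let $z=(Z_1,\dots,Z_k)^{\mathsf T}/k$, where $Z_i$ is the variable of (S2) evaluated at $X_i$. Then $\mathbb X^*z=k^{-1}\sum_iZ_iX_i-\bar Z\bar X$. We have $\mathbb E(Z_iX_i)=\beta$, and $\mathbb E(Z_i^2\|X_i\|^2)\le C_0$ by the Cauchy–Schwarz inequality. Therefore

$$
\mathbb E\|\beta-\mathbb X^*z\|\le Cn^{-1/2},\qquad \mathbb E|z|^4\le Cn^{-2}. \tag{9}
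$$

The claim follows from $\|A^{-1/2}\beta\|\le|z|+\|\beta-\mathbb X^*z\|$.

(ii) On the event of Lemma 4.2,

$$
\|A^{-1/2}\beta\|^2\le C\sum_j\langle\beta,\psi_j\rangle^2/\Lambda_j\le C2^{J\gamma}/n+C2^{-2J\kappa},
$$

where we split the sum at $2^J$ and used (F4). Take $2^J\asymp n^{1/(\gamma+2\kappa)}$. Outside that event, use $\|A^{-1/2}\beta\|\le C_0$. ∎

### A.3. Proofs of the approximation theorems

**Proof of Theorem 4.3.** Let $\mathcal E$ be the event that $\sum_i\|X_{r,i}\|^2\le Cn$ for all $r$. In Case (b), intersect it with the event of Lemma 4.2. By (C1) and Chebyshev's inequality, $\mathbb P(\mathcal E^c)\le C/n$. We fix covariates in $\mathcal E$, and all probabilities are conditional on them. It suffices to prove the first bound with $\Delta_n$ replaced by

$$
\widehat\Delta=\frac{\ell^5}{\varsigma^4\sqrt n}+\frac{\widehat b\sqrt\ell}{\varsigma},
$$

because $\mathbb E\widehat\Delta=\Delta_n$.

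*Step 1: the coefficients.* On $\mathcal E$ we have $\|A_r\|_{\rm op}\le Cn$. Hence $\nu_j\ge c$ and $|\theta|_\infty\le C$. Put $\xi_{rj}=u_{rj}^{\mathsf T}\boldsymbol\epsilon_r$. From (3), (4) and the Cauchy–Schwarz inequality,

$$
|u_{rj}|\le1,\qquad |u_{rj}|_\infty\le\frac{\ell}{\sqrt n},\qquad |\sqrt n(\widehat\theta-\theta)-\xi|_\infty\le\widehat b\le4C_0. \tag{10}
$$

With probability at least $1-Cn^{-1/2}$, no error exceeds $n^{3/8}$ in absolute value. Truncating the errors at this level changes the mean of $\xi_{rj}$ by at most $C\sqrt n\,n^{-9/8}$. The truncated sum has variance at most $C$, and its terms are bounded by $\ell n^{-1/8}$. Bernstein's inequality and a union bound over the $4p$ coordinates give

$$
\mathbb P(|\xi|_\infty>C\sqrt\ell)\le Cn^{-1/2}. \tag{11}
$$

*Step 2: linearization.* Each coordinate of $\Phi$ is a cubic form whose coefficients have absolute sum at most 2. So the first two derivatives of $\Phi$, measured in the maximum norm, are bounded on bounded sets, uniformly in the dimension. Put $L=\dot\Phi_\theta\xi+\tau\zeta$. By (10), (11) and Taylor's formula, with probability at least $1-Cn^{-1/2}$,

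$$
|\sqrt n(\widehat D-D)-L|_\infty\le\eta_1:=C(\widehat b+\ell/\sqrt n). \tag{12}
$$

*Step 3: non-degeneracy.* Write $L=L'+L''$, where $L'=Q\xi_1+\tau\zeta$ and $L''$ depends only on the errors of blocks 2, 3 and 4. We claim that

$$
\operatorname{cov}(L)\succeq\operatorname{cov}(L')\succeq c\varsigma^2I. \tag{13}
$$

The first inequality follows from independence. In Case (a) the second is immediate.

In Case (b), conditions (S3) and (6) give $\sum_{j\ge1}j^{-\gamma}\langle\beta_2,\psi_j\rangle^2\ge c$. The terms with $j>j_0$ contribute at most $C_0^2j_0^{-\gamma}$. Hence $|\langle\beta_2,\psi_j\rangle|\ge c$ for some $1\le j\le C$. By Lemma 4.2(ii), every index $j\le C$ belongs to $\mathcal J$ and has $\nu_j\le C$. Thus $Q\ge c$ and $|\mathcal J|\ge3$. Lemma 4.2(iii) and (E1) now give (13).

*Step 4: Gaussian approximation.* Represent $\zeta$ as $n^{-1/2}$ times a sum of $n$ independent standard normal vectors. Then each of $L$ and $L'$ is a sum of $N\asymp n$ independent centred vectors. By (10) and (E1), each summand $W_i$ has $\mathbb E|W_i|_\infty^4\le C\ell^4/n^2$. The coordinates of $L$ and $L'$ have variances between $c\varsigma^2$ and $C$.

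After standardizing the coordinates, (F1) applies with $K\le C\ell/\varsigma$ and $\lambda\ge c\varsigma^2$. Since $B$ has the covariance of $L$,

$$
\sup_{H\in\mathcal R}|\mathbb P(L\in H)-\mathbb P(B\in H)|\le\frac{C\ell^5}{\varsigma^4\sqrt n}. \tag{14}
$$

The same bound holds for $L'$ and its Gaussian counterpart.

By (12), we may pass from $L$ to $\sqrt n(\widehat D-D)$ by moving the faces of $H$ by $\eta_1$. By (F2), this costs at most $C\eta_1\sqrt\ell/\varsigma+Cn^{-1/2}\le C\widehat\Delta$. This proves the first assertion. Given $\mathcal X$, the event $\{\sqrt n(T_n-T_n^\circ)\le t\}$ says that $\sqrt n(\widehat D-D)$ lies in a rectangle, so the second assertion follows. The remaining ones follow from Lemma 4.1(i) and the fact that $D=0$ under $H_0$. ∎

**Proof of Theorem 4.4.** We again fix covariates in $\mathcal E$.

*Step 1: the variance estimates.* The non-zero eigenvalues of $R$ are $(1+\mu_i)^{-1}$ for $i\le k-1$, where $\mu_i\ge0$ and $\sum_i\mu_i=\operatorname{tr}(\mathbb X\mathbb X^*)\le Cn$. Jensen's inequality gives $\operatorname{tr}R^2\ge cn$. Also,

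$$
R\mathbf Y=R\boldsymbol\epsilon+\mathbb XA^{-1}\beta,\qquad |\mathbb XA^{-1}\beta|\le C_0 .
$$

The ratio $|R\boldsymbol\epsilon|^2/\operatorname{tr}R^2$ has mean $\sigma^2$ and variance at most $C\operatorname{tr}R^4/(\operatorname{tr}R^2)^2\le C/n$. Hence $\mathbb E|\widehat\sigma_s-\sigma_s|\le Cn^{-1/2}$. Put

$$
U=|\widetilde\theta-\theta|_\infty+|\widehat\sigma_1-\sigma_1|+|\widehat\sigma_2-\sigma_2| .
$$

This variable depends only on the errors of blocks 3 and 4. By (10) and (11),

$$
\mathbb E\min(U,1)\le C\sqrt{\ell/n}. \tag{15}
$$

*Step 2: coupling.* Construct $B$ and $B^*$ from the same $G$ and $\zeta'$. If $U\le1$, then $|B^*-B|_\infty\le CU|G|_\infty$. The coordinates of $G$ are Gaussian with variance at most one. So, on $\{U\le1\}$,

$$
\mathbb P(|B^*-B|_\infty>\eta_2\mid\text{data})\le1/n,\qquad \eta_2=CU\sqrt\ell. \tag{16}
$$

By (F2) and (15), the expected distance over rectangles between the laws of $B^*$ and $B$ is at most $C\ell^{3/2}/(\varsigma\sqrt n)$. With Theorem 4.3, this proves the first assertion.

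*Step 3: the rejection probability.* By monotonicity in $\alpha$, we may assume $2/n\le\alpha\le1-2/n$. The law of $|B|_\infty$ is continuous; let $c_\alpha$ be its $(1-\alpha)$-quantile. On $\{U\le1\}$, (16) gives

$$
c_{\alpha+1/n}-\eta_2\le\widehat c_\alpha\le c_{\alpha-1/n}+\eta_2 .
$$

Put $\eta=\eta_1+\eta_2$. By (12) and (15), outside an event of probability $C\sqrt{\ell/n}$ we have $U\le1$ and

$$
\{|L|_\infty>c_{\alpha-1/n}+\eta\}\subset\{\sqrt n|\widehat D-D|_\infty>\widehat c_\alpha\}\subset\{|L|_\infty>c_{\alpha+1/n}-\eta\}. \tag{17}
$$

Although $\eta$ is random, the pair $(\eta,L'')$ is independent of $L'$. Condition on blocks 2, 3 and 4, and apply (14) for $L'$ together with (F2). For every fixed $t$ this gives

$$
\mathbb P\big(\big||L|_\infty-t\big|\le\eta,\ U\le1\big)\le\frac{C\sqrt\ell}{\varsigma}\,\mathbb E(\eta\,\mathbf 1_{U\le1})+\frac{C\ell^5}{\varsigma^4\sqrt n}\le C\widehat\Delta .
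$$

We may therefore delete $\eta$ from both ends of (17) at a cost of $C\widehat\Delta$. By (14), the resulting events have probability within $1/n+C\widehat\Delta$ of $\alpha$. Averaging over the covariates completes the proof. ∎

### A.4. Proofs of the results on power

**Proof of Proposition 4.5.** Put $\mu=n^{3/4}$ and $S=\mathbb X^*\mathbb X$. Then

$$
\check\beta-\beta=(S+\mu I)^{-1}(\mathbb X^*\boldsymbol\epsilon-\mu\beta),\qquad \|\mu(S+\mu I)^{-1}\mathbb X^*\|_{\rm op}\le\sqrt\mu .
$$

With $z$ as in (9), it follows that

$$
\|\check\beta-\beta\|\le\sqrt\mu\,|z|+\|\beta-\mathbb X^*z\|+\mu^{-1}\|\mathbb X^*\boldsymbol\epsilon\| .
$$

By (9) and $\mathbb E\|\mathbb X^*\boldsymbol\epsilon\|^2\le Cn$, the three terms have, respectively, fourth, first and second moment at most $Cn^{-1/2}$. The function $\operatorname{dist}$ is 1-Lipschitz in each argument, so Markov's inequality gives

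$$
\mathbb P\big\{|\operatorname{dist}(\check\beta_1,\check\beta_2)-\operatorname{dist}(\beta_1,\beta_2)|>1/\ell\big\}\le C\ell^4n^{-1/2}.
$$

Under $H_0$, $\operatorname{dist}(\beta_1,\beta_2)=0$. Under linear independence it is positive. Both claims follow. ∎

**Proof of Theorem 4.6(i).** For a pair in $\mathcal F$, the function $\beta_2-\int\beta_2$ has supremum norm at least $1/(2C_0)$. Applying (7) with $J$ a large constant, we find an index $1\le j\le C$ with $|\langle\beta_2,\psi_j\rangle|\ge c$. By (6), condition (S3) holds with a different constant. Also, $Q\ge c$ on the event of Lemma 4.2.

*Size.* On $\mathcal F_0$, the same coefficient and (S1) give $|a|\le C$, so $[\beta_1]_\kappa\le C$. Lemma 4.1(ii) shows that $\Delta_n\to0$ uniformly. The claim now follows from Theorem 4.4.

*Power.* Let $T\ge\rho=M\rho_n$ with $M\ge1$. Fix covariates in $\mathcal E$ and in the event of Lemma 4.2. With $a_*$ as in (5), put $\bar g(v)=g(v)-a_*v-b$, and choose $b$ so that $f=\bar g\circ\beta_2$ has integral zero. Since $\beta_2$ is continuous,

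$$
m_0:=\sup_{[v_1,v_2]}|\bar g|=\|f\|_\infty .
$$

Let $0<h\le v_2-v_1$. Every point $v$ lies in a subinterval of $[v_1,v_2]$ of length $h$. On that subinterval, the Taylor polynomial of $\bar g$ at $v$, of degree $\lceil2+\delta\rceil-1$, is bounded by $m_0+C_0h^{2+\delta}$. Markov's inequality for polynomials gives a constant $C_1=C_1(\delta)$ such that

$$
\sup|\bar g^{(i)}|\le C_1h^{-i}(m_0+C_0h^{2+\delta}),\qquad i=1,2. \tag{18}
$$

Choose $h=\{\rho/(2C_0C_1)\}^{1/\delta}$, which is admissible for large $n$. Since $\bar g''=g''$, the case $i=2$ of (18) gives $m_0\ge C_0h^{2+\delta}$. The case $i=1$ then gives $\sup|\bar g'|\le2C_1m_0/h$, and hence $[f]_\kappa\le Cm_0/h$. These bounds hold whatever the value of $a_*$.

Choose $2^J\asymp h^{-1/\kappa}$ so that the last term of (7) is at most $m_0/2$. Then

$$
\max_{1\le j<2^J}j^{-\gamma/2}|f_j|\ge c\,m_0\,h^{(1+\gamma)/(2\kappa)}\ge c\,h^{q/2}\ge c\,M^{q/(2\delta)}\sqrt{\ell/n}.
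$$

Moreover, $2^{J(1+\gamma)}\le Ch^{-q}\le Cn$. So $2^J\le n$ and $2^{J\gamma}=o(n/\ell^2)$. By Lemma 4.2(ii), each $1\le j<2^J$ belongs to $\mathcal J$ and has $\nu_j\le Cj^{\gamma/2}$. Now (5) yields

$$
\sqrt n\,|D|_\infty\ge c\,M^{q/(2\delta)}\sqrt\ell .
$$

By (11), (12), (15) and Gaussian tail bounds, both $\sqrt n|\widehat D-D|_\infty$ and $\widehat c_\alpha$ are at most $C\sqrt\ell$, with probability at least $1-C\sqrt{\ell/n}$. The constants $c$ and $C$ do not depend on $M$. For $M$ large enough, the test therefore rejects with probability tending to one, uniformly. ∎

**Proof of Theorem 4.6(ii).** We use the standard second moment method for a mixture of local perturbations (Ingster and Suslina, 2003). The slope $\beta_2$ is chosen as a staircase that crosses each part of its range as quickly as its smoothness permits.

*Step 1: the hypotheses.* Put $K=\lfloor(n/\ell)^{1/q}\rfloor$, $h=1/K$ and $w=h^{1/\kappa}\le h$. For $0\le i<K$ define

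$$
\beta_2(t)=ih+h\min\{1,(t-ih)/w\},\qquad t\in[ih,(i+1)h].
$$

Its range is $[0,1]$. Over a distance $x\le1$ it increases by at most $hx/w\le x^\kappa$ if $x\le w$, by at most $h\le x^\kappa$ if $w\le x\le h$, and by at most $2x$ if $x\ge h$. Thus $[\beta_2]_\kappa\le2$.

Fix an integer $N\ge\gamma/2$ and a non-zero $\chi\in C_c^\infty(0,1)$, and let $\varphi=\chi^{(N)}$. For a small constant $c_1>0$ put

$$
g_i(v)=v+c_1h^{2+\delta}\varphi(v/h-i),\qquad 0\le i<K .
$$

The pair $(\beta_2,\beta_2)$ belongs to $\mathcal F_0$. For small $c_1$, each pair $(g_i\circ\beta_2,\beta_2)$ belongs to $\mathcal F_1(M'\rho_n)$, with $M'=c_1\|\varphi''\|_\infty$. The perturbations of the first slope are

$$
\phi_i(t)=g_i(\beta_2(t))-\beta_2(t)=c_1h^{2+\delta}\varphi\{(t-ih)/w\},
$$

and they have disjoint supports.

*Step 2: the size of the perturbations.* For $x\in\mathbb R^K$ let $f=\sum_ix_i\phi_i$. Define $F$ in the same way, with $\chi$ in place of $\varphi$. Then $f=w^NF^{(N)}$ and

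$$
\|f\|^2+\|F\|^2\le Cc_1^2h^{4+2\delta}w|x|^2 .
$$

Since $(1+\omega^2)^{-\gamma/2}\le w^\gamma(1+|w\omega|^{-2N})$, condition (C3) and Plancherel's identity give

$$
\langle\Gamma_1f,f\rangle\le Cw^\gamma(\|f\|^2+\|F\|^2)\le Cc_1^2h^q|x|^2\le Cc_1^2(\ell/n)|x|^2 .
$$

Let $\Xi$ be the $K\times K$ matrix with entries $\sigma_1^{-2}\sum\langle X,\phi_i\rangle\langle X,\phi_{i'}\rangle$, where the sum runs over the covariates of the first sample. Applying (8) to blocks 1 and 3, we obtain, with probability at least $1-C/n$,

$$
\|\Xi\|_{\rm op}\le y:=Cc_1^2\ell .
$$

*Step 3: the likelihood ratio.* Fix such covariates. Let $\mathcal L$ be the likelihood ratio of the uniform mixture of the $K$ alternatives to the null model. The errors are Gaussian, so

$$
\mathbb E_0\{(\mathcal L-1)^2\mid\mathcal X\}=\frac1{K^2}\sum_{i,i'}(e^{\Xi_{ii'}}-1)\le\frac{e^y}{K^2}\sum_{i,i'}|\Xi_{ii'}|\le\frac{ye^y}{\sqrt K}.
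$$

The last step uses that each row of $\Xi$ has Euclidean norm at most $y$. Choose $c_1$ so that $Cc_1^2\le1/(4q)$. The bound then tends to zero, and so does the total variation distance between the mixture and the null model.

The average power of any test over the $K$ alternatives therefore exceeds its null rejection probability by at most $o(1)$. All the models share $\beta_2$, the error variances and the laws of the covariates, so knowing these does not help. ∎
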